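# Data Privacy for a ρ-Recoverable Function: A Short Proof by Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user holds finite-valued data with a known distribution and issues a randomized response that must equal a given function of the data with probability at least ρ, for every data value. Nageswaran and Narayan determined the largest probability of error that such a response can force on an estimator of the data, and gave an optimal add-noise mechanism. We derive their theorem in full from the fact that a divisible mass fits into a collection of bins when their total capacity suffices. Converse and achievability come together, with no division into cases. The same argument yields their formula for the privacy of a predicate. We also give short proofs of their converse and two achievability theorems for multiple conditionally independent responses. Lastly, the argument expresses list privacy as an explicit convex minimization, which shows that a formula conjectured for it fails for a ternary function.

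*Keywords:* function computation, list privacy, predicate privacy, privacy, recoverability.

## I. Introduction

Suppose that a querier asks a user for the value of a function of the user's data, a finite-valued random variable (rv) with known probability mass function (pmf). The user may answer at random, provided that the answer is correct with probability at least ρ whatever the data may be. The querier then tries to guess the data itself. The largest probability of a wrong guess that the user can enforce is called ρ-privacy. This problem was posed by Nageswaran and Narayan [1], whose main result, [1, Theorem 2], evaluates ρ-privacy and exhibits a mechanism that attains it.

We give a simpler proof of that theorem. The proof in [1], the only earlier one known to us, first establishes an upper bound. It then proposes a mechanism, determines the querier's best guess against it through a chain of inequalities treated in three ranges of ρ, and transfers the result to an add-noise mechanism by a lemma. Privacy of a predicate of the data requires in [1] a second mechanism and a separate calculation in an appendix.

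Our approach is to regard each possible answer as a bin. A mechanism distributes the probability of each data value over the bins, and the querier collects from each bin the largest single deposit. Instead of fixing the mechanism and computing these maxima, we fix bounds on the maxima and ask whether a mechanism exists. The data values then no longer interact, and each imposes two conditions: its correct bin must hold a fraction ρ of its probability, and all the bins together must hold the whole of it. These conditions are the two terms in the formula for ρ-privacy. No mechanism has to be guessed, and the optimality of the particular one in [1] is checked in one line. The argument applies equally to a predicate.

For multiple conditionally independent responses, we reprove [1, Theorems 4–6], replacing the enumeration of response sequences by a coupling, a single likelihood comparison and a sufficient statistic, respectively. We also apply the packing argument to a querier who guesses a list. For that problem, an upper bound on privacy was shown in [2] to be tight for binary-valued functions and conjectured to be tight always. It turns out not to be.

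Our tools have antecedents. That a guessing probability is the least total mass of a dominating measure is the classical case of the description of conditional min-entropy by König, Renner and Schaffner [3]. Closest in technique is the work of Wu, Wagner and Suh [4] on cost versus maximal leakage, where bounds on the columns of a channel serve as variables and the rows are "water-filled" separately. Saeidian *et al.* [5] likewise treat column maxima as a privacy budget, under expected Hamming distortion. Our observation is that under pointwise recoverability this device eliminates the mechanism from the problem altogether.

Section II contains the model and the packing lemma. A single response is treated in Section III, multiple responses in Section IV and lists in Section V. Section VI closes with a comparison. Results 2–6 below, and the mechanisms in their statements, are from [1] and keep their numbers there. No cited result is used in our proofs.

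## II. Preliminaries

The data is a rv $X$ with values in a finite set $\mathcal X$ and pmf $P_X>0$. The function $f$ maps $\mathcal X$ onto $\mathcal Z=\{0,\dots,k-1\}$, $k\ge2$. A query response (QR) is a $\mathcal Z$-valued rv $Z$ produced from $X$ by a stochastic matrix $W:\mathcal X\to\mathcal Z$. The next three definitions follow [1].

**Definition 1.** For $0\le\rho\le1$, $W$ is a *ρ-QR* if $W(f(x)|x)\ge\rho$ for all $x\in\mathcal X$.

**Definition 2.** A ρ-QR is an *add-noise* ρ-QR $V$ if $W(i|x)=V(i|f(x))$ for a stochastic matrix $V:\mathcal Z\to\mathcal Z$. Equivalently, the noise $N=Z-f(X) \bmod k$ is conditionally independent of $X$ given $f(X)$. Thus $V$ and $W$ describe the same response.

**Definition 3.** The *privacy* of a ρ-QR $W$ is

$$
\pi_\rho(W)=\min_{g:\mathcal Z\to\mathcal X}P\big(g(Z)\ne X\big)=1-\sum_{i\in\mathcal Z}\max_{x\in\mathcal X}P_X(x)W(i|x),
\tag{1}
$$

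and *ρ-privacy* $\pi(\rho)$ is the maximum of $\pi_\rho(W)$ over all ρ-QRs.

All vectors below are nonnegative and indexed by $\mathcal Z$, and are compared coordinatewise. The *total* of $v$ is $|v|=\sum_i v_i$, and $e_i$ is the $i$th unit vector. In the following lemma, $c$ lists the capacities of the bins, $u$ the compulsory deposits, and $m$ is the mass to be placed.

**Lemma 1.** *Let $u,c$ be vectors and $m\ge|u|$. A vector $v$ with $u\le v\le c$ and $|v|=m$ exists iff $u\le c$ and $m\le|c|$.*

*Proof:* Necessity is clear. For sufficiency, move $v$ along the segment from $u$ to $c$ until its total is $m$. ∎

## III. ρ-Privacy for a Single Query Response

For $i\in\mathcal Z$, let $x_i^*$ be a most likely element of $f^{-1}(i)$, and set

$$
p_i=P_X(x_i^*),\qquad p^*=\max_i p_i,\qquad \rho_c=\frac{p^*}{|p|},\qquad \theta=\max\{\rho_c,\rho\}.
$$

The mechanism of [1] is $W_o(i|x)=V_o(i|f(x))$, where

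$$
V_o(i|j)=
\begin{cases}
\theta,& i=j,\\[2pt]
(1-\theta)\dfrac{p_i}{|p|-p_j},& i\ne j.
\end{cases}
\tag{2}
$$

It is an add-noise ρ-QR, since $\rho\le\theta\le1$.

**Theorem 2.** *For $0\le\rho\le1$,*

$$
\pi(\rho)=1-\max\{p^*,\rho|p|\}=1-\theta|p|,
$$

*and this privacy is attained by $W_o$, that is, by the add-noise ρ-QR $V_o$.*

*Remark:* The form of (2) has a simple reading. Give bin $i$ the capacity $\theta p_i$. Then $x_j^*$ fills its own bin and spreads the rest of its probability over the other bins in proportion to their capacities.

*Proof:* Say that a vector $c$ *covers* $W$ if $P_X(x)W(i|x)\le c_i$ for all $x$ and $i$. By (1), $1-\pi_\rho(W)$ is the least total of a vector that covers $W$. Hence $1-\pi(\rho)$ is the least total of a vector that covers some ρ-QR.

To choose a ρ-QR is to choose, separately for each $x$, a vector $v=P_X(x)W(\cdot|x)$ with $v\ge\rho P_X(x)e_{f(x)}$ and $|v|=P_X(x)$. By Lemma 1, this can be done with $v\le c$ iff $\rho P_X(x)\le c_{f(x)}$ and $P_X(x)\le|c|$. So $c$ covers some ρ-QR iff

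$$
c\ge\rho p\quad\text{and}\quad |c|\ge p^*.
\tag{3}
$$

The least total allowed by (3) is $\max\{p^*,\rho|p|\}$, attained at $c=\theta p$. This is the asserted formula.

Finally, $c=\theta p$ covers $W_o$. Indeed, with $j=f(x)$,

$$
P_X(x)W_o(i|x)\le p_jV_o(i|j)=
\begin{cases}
c_i,& i=j,\\[2pt]
c_i\,\dfrac{p_j-c_j}{|c|-c_j},& i\ne j,
\end{cases}
\tag{4}
$$

and the fraction is at most 1 because $p_j\le|c|$. ∎

We turn to the privacy of a predicate $Y=h(X)$, where $h$ maps $\mathcal X$ onto a set $\mathcal Y$. *Predicate ρ-privacy* $\pi'(\rho)$ is defined as in Definition 3, with the querier guessing $Y$ in place of $X$. For $y\in\mathcal Y$, define vectors $u^y$ and $p'$ by

$$
u^y_i=P\big(f(X)=i,\,Y=y\big),\qquad p'_i=\max_{y}u_i^y .
$$

**Proposition 3.** *For $0\le\rho\le1$,*

$$
\pi'(\rho)=1-\max\Big\{\max_yP_Y(y),\ \rho|p'|\Big\}.
$$

*Proof:* For a ρ-QR, the vectors $v^y$ given by $v^y_i=P(Z=i,Y=y)$ satisfy $v^y\ge\rho u^y$ and $|v^y|=P_Y(y)$. Conversely, every such family of vectors arises from a ρ-QR, namely

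$$
W(\cdot|x)=\rho\,e_{f(x)}+\frac{v^y-\rho u^y}{P_Y(y)},\qquad y=h(x).
$$

The querier succeeds with probability $\sum_i\max_y v_i^y$, which is the least total of a vector $c$ with $c\ge v^y$ for all $y$. By Lemma 1, some family lies below $c$ iff $c\ge\rho p'$ and $|c|\ge\max_yP_Y(y)$. The least such total is the stated maximum, attained at a multiple of $p'$. ∎

## IV. Multiple Independent Query Responses

Now the querier sees $Z_1,\dots,Z_n$, conditionally independent given $X$ and produced by ρ-QRs $W_1,\dots,W_n$. Their privacy is the least probability of error in guessing $X$ from all $n$ responses, and $\pi_n(\rho)$ is its maximum over $W_1,\dots,W_n$. When every response uses the same add-noise ρ-QR $V$, we denote the privacy by $\pi_\rho(V^n)$ and write $V^n(\mathbf z|j)=\prod_tV(z_t|j)$ for $\mathbf z\in\mathcal Z^n$.

A symbol has a *majority* if it occurs in more than $n/2$ responses. Let

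$$
\beta_n=P\big(\mathrm{Bin}(n,\rho)\le\lfloor n/2\rfloor\big).
$$

### A. Converse

**Theorem 4.** *For $0\le\rho\le1$ and $n\ge1$,*

$$
\pi_n(\rho)\le1-|p|+|p|\min\{1-\rho_c,\ 1-\rho,\ \beta_n\}.
$$

*Proof:* By Theorem 2, the querier can succeed with probability at least $\theta|p|$ using $Z_1$ alone. Alternatively, the querier can guess $x_i^*$ whenever $i$ has a majority. Given $X=x_i^*$, the number of responses equal to $i$ is distributed as the left side of

$$
\sum_{t=1}^n\mathbf 1\big(U_t\le W_t(i|x_i^*)\big)\ \ge\ \sum_{t=1}^n\mathbf 1(U_t\le\rho),
$$

where the $U_t$ are independent and uniform on $[0,1]$. The right side is $\mathrm{Bin}(n,\rho)$, so this guess succeeds with probability at least $\sum_ip_i(1-\beta_n)$. The better of the two guesses gives the bound. ∎

### B. Achievability

As in [1], label $\mathcal Z$ for the rest of this section so that

$$
p_0\ge p_1\ge\dots\ge p_{k-1}.
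\tag{5}
$$

*1) Realm $0.5<\rho\le1$.* On input $j$, the add-noise ρ-QR $V_1$ outputs $j$ with probability ρ. Otherwise it outputs $j+1\bmod k$ if $j$ is even, and $j-1$ if $j$ is odd.

**Theorem 5.** *Under (5), for $0.5<\rho\le1$ and $n\ge1$,*

$$
\pi_\rho(V_1^n)\ge1-|p|+\beta_n\sum_{j\text{ odd}}p_j .
$$

*Proof:* An optimal guess on seeing $\mathbf z$ is $x_j^*$, where $j$ is the smallest maximizer of $p_jV_1^n(\mathbf z|j)$. Let an odd $j$ occur $m\le n/2$ times in $\mathbf z$. Either $V_1^n(\mathbf z|j)=0$, or all other entries of $\mathbf z$ equal $j-1$ and

$$
V_1^n(\mathbf z|j)=\rho^m(1-\rho)^{n-m}\le\rho^{n-m}(1-\rho)^m=V_1^n(\mathbf z|j-1).
$$

As $p_j\le p_{j-1}$, in neither event is $j$ the smallest maximizer. So for odd $j$ the guess is $x_j^*$ only if $j$ has a majority, which has probability $1-\beta_n$ given $X=x_j^*$. The probability of success is therefore at most $\sum_{j\text{ even}}p_j+(1-\beta_n)\sum_{j\text{ odd}}p_j$. ∎

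*2) Realm $0\le\rho\le0.5$.* Let $b=k$ if $\rho\le1/k$, and $b=\lfloor1/\rho\rfloor$ otherwise. Cut $\mathcal Z$ into consecutive blocks of length $b$, the last possibly shorter. Let $V_2(\cdot|j)$ be uniform on the block containing $j$. This is an add-noise ρ-QR, since $1/b\ge\rho$.

**Theorem 6.** *Under (5), for $0\le\rho\le0.5$ and $n\ge1$,*

$$
\pi_\rho(V_2^n)=1-\sum_{j\in\mathcal Z:\ j\equiv0\ (\mathrm{mod}\ b)}p_j .
$$

*Remark:* This formula combines the three cases displayed in [1, Theorem 6].

*Proof:* The responses reveal the block containing $f(X)$, and given that block they are independent of $X$. So an optimal guess is a most likely $x$ with $f(x)$ in the revealed block. By (5), one such is $x_j^*$ with $j$ the first symbol of the block. ∎

### C. Asymptotic Implications

Let $0.5<\rho<1$. Theorems 4 and 5 give

$$
p_1\beta_n\le\pi_\rho(V_1^n)-\pi(1)\le\pi_n(\rho)-\pi(1)\le|p|\beta_n .
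$$

With $\gamma=2\sqrt{\rho(1-\rho)}<1$, we have

$$
\beta_n=\gamma^n\sum_{m\le n/2}2^{-n}\binom nm\Big(\frac{1-\rho}{\rho}\Big)^{n/2-m}.
$$

The sum is at most 1, and its term $m=\lfloor n/2\rfloor$ is at least $\sqrt{(1-\rho)/\rho}\,/(n+1)$. Hence both $\pi_n(\rho)$ and $\pi_\rho(V_1^n)$ tend to $\pi(1)$ with the exponent found in [1], namely $-\log\gamma=D\big(\mathrm{Ber}(0.5)\,\|\,\mathrm{Ber}(\rho)\big)$.

## V. List ρ-Privacy

Return to a single response, and let the querier name a list of $l$ data values, $1\le l<|\mathcal X|$. *List ρ-privacy* $\pi^{(l)}(\rho)$, introduced in [2], is the maximum over ρ-QRs of the least probability that the list misses $X$. The packing argument applies once the bins are allowed to overflow. For a vector $c$, set

$$
d_x(c)=\max\big\{0,\ \rho P_X(x)-c_{f(x)},\ P_X(x)-|c|\big\}.
$$

**Proposition 7.** *For $0\le\rho\le1$ and $1\le l<|\mathcal X|$,*

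$$
\pi^{(l)}(\rho)=1-\min_{c\ge0}\Big[\,l|c|+\sum_{x\in\mathcal X}d_x(c)\Big].
\tag{6}
$$

*Proof:* We use a standard identity (see [6]): the sum of the $l$ largest of the nonnegative numbers $a_x$ equals $\min_{t\ge0}\big[lt+\sum_x(a_x-t)^+\big]$. The bracket is an upper bound since $a_x\le t+(a_x-t)^+$, and it is exact when $t$ is the $l$th largest number. Applied for each response $i$, the identity shows that the best list succeeds against $W$ with probability

$$
\min_{c\ge0}\Big[\,l|c|+\sum_x\sum_i\big(P_X(x)W(i|x)-c_i\big)^+\Big].
$$

Fix $c$ and minimize over each row of the ρ-QR $W$ separately. The sum over $i$ is at least $d_x(c)$, because $v=P_X(x)W(\cdot|x)$ has $v_{f(x)}\ge\rho P_X(x)$ and $|v|=P_X(x)$. Lemma 1, with capacities $c+d_x(c)e_{f(x)}$, supplies a row for which it is at most $d_x(c)$. ∎

*Remark:* It is conjectured in [2, Section IV] that $1-\pi^{(l)}(\rho)$ equals

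$$
\max_{\Lambda\subset\mathcal X:\ |\Lambda|\le l}\Big[P_X(\Lambda)+\rho\sum_{i\in\mathcal Z}\ \max_{A\subseteq f^{-1}(i)\setminus\Lambda:\ |A|\le l-|\Lambda|}P_X(A)\Big].
\tag{7}
$$

Let $X$ be uniform on $\{0,1,2\}$, $f(x)=x$, $l=2$ and $\rho=1/2$. For $|\Lambda|=0,1,2$, the bracket in (7) is $1/2$, $2/3$, $2/3$, so the conjectured privacy is $1/3$. On the other hand, averaging the last two terms in $d_x(c)$ and summing over $x$ gives $\sum_xd_x(c)\ge 3/4-2|c|$, with equality when every $c_i=1/12$. By (6), the true privacy is $1/4$. The querier can secure this by listing $Z$ and one other symbol chosen uniformly at random.

## VI. Discussion

The proof of Theorem 2 rests on the equivalence (3). Its necessity corresponds to the converse in [1]. Its sufficiency, which is only Lemma 1, replaces the achievability argument and, in the form used for Proposition 3, also [1, Appendix A]. The bound that (4) establishes is the one to which [1] reduces achievability. Here it serves only to certify the particular mechanism $W_o$, and follows at once from $p_j\le|c|$.

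The equivalence also identifies all optimal mechanisms when $\rho\ge\rho_c$. In that range $\rho p$ is the only vector of least total satisfying (3), so a ρ-QR $W$ is optimal iff $P_X(x)W(i|x)\le\rho p_i$ for all $x$ and $i$.

For $n\ge2$, conditional independence forces each row of the joint mechanism to be a product pmf, so Lemma 1 no longer decides which capacities are feasible. Accordingly, Section IV shortens the proofs of the known bounds on $\pi_n(\rho)$ without closing the gap between them. We have not revisited the comparison in [1, Section V] of $V_1$ and $V_2$ with repeated use of $V_o$.
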